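# Learned Bloom Filters with Optimal Space Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioned learned Bloom filter (PLBF) gives each range of model scores its own false positive rate. Vaidya, Knorr, Kraska and Mitzenmacher showed that its backup filters then save space in proportion to a KL divergence. Their analysis fixes the number of regions, does not charge for thresholds or rates, and compares only partitioned filters. We remove all three restrictions. For $n$ keys and false positive rate $F$, we construct a filter whose space, parameters included, exceeds the PLBF objective by $O(n^{1/3}(m\log(1/F))^{2/3})$ bits. The bound holds on every key set, and against every PLBF whose rates form $m$ monotone pieces, however many regions it has. We prove that no filter of any kind has smaller worst-case overhead, up to an absolute constant. The construction cuts narrow notches into the rate function. We also show that filters restricted to monotone rates pay an extra factor $\Theta(\log^{2/3}n)$ in overhead, even against monotone competitors.

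## 1 Introduction

A Bloom filter answers membership queries about a set $S$ of $n$ keys. It accepts every key, and it accepts a non-key with probability at most $F$ [Bloom 1970]. Without side information this takes about $n\log(1/F)$ bits [Carter et al. 1978]. A learned model that scores keys above non-keys can reduce the space [Kraska et al. 2018; Mitzenmacher 2018; Dai and Shrivastava 2020].

The PLBF of [Vaidya et al. 2020] splits the scores into $k$ regions and optimizes a backup filter for each. With ideal backup filters, and provided no rate exceeds 1, its space apart from the model is
$$n\big(\log(1/F)-D_{KL}(\hat g,\hat h)\big),$$
where $\hat g$ and $\hat h$ are the distributions of keys and non-key queries over the regions. This formula leaves three matters open.

**Paying for the partition.** The formula improves with $k$, and the underlying objective reaches zero once each key has a tiny region of its own. The thresholds have then become an unpaid copy of $S$.

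**Choosing the number of regions.** A few regions suffice in the experiments of [Vaidya et al. 2020], but no bound is given on what they lose.

**Comparing with all filters.** Optimal parameters for one architecture do not exclude a better architecture.

Later work addresses these matters only in part. [Sato and Matsui 2023, 2024] solve the same optimization problem faster, with the same space objective. The closest result on space is the Daisy Bloom filter [Bercea et al. 2024], which comes with a lower bound against all filters. There the keys are drawn from a distribution that the filter knows at no cost, and the upper and lower bounds differ by at least a term of order $n$.

We consider arbitrary key sets and charge for everything the filter records about them beyond the given model. Suppose the competing PLBF may have any number of regions, with rates forming $m$ monotone pieces. We show that the best possible overhead over its objective is
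$$\Theta\!\left(n^{1/3}\big(m\log(1/F)\big)^{2/3}\right)\text{ bits},$$
with constants independent of $n$, $m$ and $F$ (Theorem 1). The monotonicity assumption of [Vaidya et al. 2020] corresponds to $m=1$. We also determine the worst-case loss from using $k$ regions (Theorem 5), and show that no encoding of monotone rates reaches the optimal overhead (Theorem 6).

These are results about space. Our parameters can be computed in polynomial time from those of a given PLBF, but our ideal backup filter is found by exhaustive search.

## 2 Background

### 2.1 Standard and Learned Bloom Filters

Logarithms are binary unless written $\ln$. Throughout, $0<F\le 1/2$ and $L=\log(1/F)\ge1$. Common filters use about $cnL$ bits, with $c=\log e$ for Bloom's construction and $c=1$ for an ideal filter. [Guo and Li 2026] determine the leading term for general error measures and uniformly random keys.

A learned model assigns a score $s(x)$ to each element. Non-key queries follow a distribution $\mathcal D$, whose scores have distribution function $H$. If region $i$ holds a fraction $g_i$ of the keys and $h_i$ of the queries, the PLBF problem is
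$$\min\ cn\sum_{i=1}^k g_i\log(1/f_i)\quad\text{subject to}\quad \sum_i h_if_i\le F,\quad f_i\le1. \tag{1}$$
Without the constraints $f_i\le1$, the solution is $f_i=Fg_i/h_i$, which gives the KL formula.

### 2.2 Universal Coding

The exponent $1/3$ is known from the compression of monotone sources. [Shamir 2007] obtains average redundancy $n^{1/3+o(1)}$ on alphabets of size $O(n)$, and similar bounds for individual sequences whose empirical distribution is monotone. [Acharya et al. 2014] treat larger alphabets and sources with several modes. Our lower bound uses the mutual information method of this field [Davisson 1973].

A source code does not by itself give a filter. The query algorithm never sees the keys, so it cannot adapt to them as a sequential decoder does. Moreover, rates are capped at 1, and the keys may all sit next to thresholds. Our upper bound has to deal with these three differences.

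## 3 Notched Learned Bloom Filter

### 3.1 Design

As in the analysis of [Vaidya et al. 2020], the model is given and $H$ is known. We take $H$ to be continuous; Appendix C treats finite universes. We replace each score by its *rank* $t(x)=H(s(x))$, and we regard this map as part of the model, available at query time. Query ranks are uniform, so their density is $h\equiv1$. Elements of rank 1 can be accepted outright, so we work on $[0,1)$.

A *design* is a function $f:[0,1)\to[0,1]$ with $\int f\le F$. It gives the false positive rate at each rank. Its cost for a distribution $G$ of key ranks is
$$C_G(f)=\int\log(1/f)\,dG .$$
Let $G_S$ be the empirical distribution of the ranks of $S$. A PLBF is a step-function design, and its objective (1) is $cn\,C_{G_S}(f)$. (If several scores share a rank, keep the largest of their rates.)

Our filter stores three things:

- a coarse step function lying above the desired design;
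- a sparse list of *notches*, which are intervals on which that function is lowered;
- one hash seed, which acts as the backup filter for all regions.

### 3.2 General Optimization Formulation

A *filter* is any scheme that maps $S$ to a string $\mathbf w$ in a prefix-free code. It has free access to the model, to $n$ and $F$, and to random bits independent of $S$. The string and the random bits determine an accepted set $A\supseteq S$, and $\mathbb E\,\mathcal D(A)\le F$ must hold for every $S$. The space is $|\mathbf w|$. We omit the size of the model, which is common to everything we compare.

A function has *$m$ monotone pieces* if $[0,1)$ can be split into at most $m$ intervals on each of which it is monotone. Let $\mathrm{OPT}_m(G)$ be the infimum of $C_G(f)$ over designs with $m$ monotone pieces. Every $k$-region PLBF qualifies with $m=k$. A PLBF with increasing rates qualifies with $m=1$, whatever $k$ is.

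**Theorem 1.** *Let $mL\le n$ and $R=n^{1/3}(mL)^{2/3}$. The following hold with absolute constants.*

*(a) There is a filter that stores every set $S$ of $n$ keys in at most $n\,\mathrm{OPT}_m(G_S)+O(R)$ bits.*

*(b) For every filter there is a rank density $g\le 1/F$, with $m$ monotone pieces, such that the expected space on $n$ independent keys drawn from $g(t(x))\,d\mathcal D(x)$ is at least*
$$n\big(L-D_{KL}(g,h)\big)+\Omega(R).$$
*In particular, on some $S$ the expected space is at least $n\,\mathrm{OPT}_m(G_S)+\Omega(R)$.*

Let $g\le1/F$ be any density with $m$ monotone pieces. Then $Fg$ is a design, so keys drawn from $g$ satisfy
$$\mathbb E\,\mathrm{OPT}_m(G_S)\le L-D_{KL}(g,h).$$
This gives the last sentence of (b). It also shows that (a) attains the KL formula, with the full divergence in place of its $k$-region approximation, to within $O(R)$ bits. Part (a) covers the case where the constraints $f_i\le1$ bind as well. One filter can serve all $m$ by storing the best $m$ in $O(\log 2m)$ bits.

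### 3.3 Solving the Optimization Problem

The main step is to compress a design.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $K=\lceil mL/\varepsilon\rceil$. Let $f$ be a design with $m$ monotone pieces, and let $G$ be any probability distribution on $[0,1)$. There is a positive design $\tilde f$ with $O(K)$ regions, specified by $O(K)$ bits given $(F,m,\varepsilon)$, such that*
$$C_G(\tilde f)\le C_G(f)+O(\varepsilon^2).$$

The description thus spends only a constant number of bits per unit of $K$, on thresholds and rates together.

#### 3.3.1 Solving a Relaxed Problem

We first set the false positive constraint aside. Raising the rates cannot increase the cost, so we look for a cheap upper envelope of $f$.

**Lemma 3.** *There are a function $f_1\ge f$ with $\int f_1\le(1+\varepsilon^2)F$, a partition $\mathcal P$ of $[0,1)$ into $k_0=O(K)$ half-open intervals, and numbers $0\le l_I\le r_I\le1$ with $r_I>0$, with the following properties. On each $I\in\mathcal P$, the function $f_1$ is monotone and takes values in $[l_I,r_I]$. Moreover,*
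$$\sum_{I\in\mathcal P}(\sqrt{r_I}-\sqrt{l_I})^2\,|I|=O(F\varepsilon^2). \tag{2}$$
*The partition and the numbers $l_I,r_I$ are specified by $O(K)$ bits.*

The proof is in Appendix A. Let $r$ be the step function with values $r_I$, let $d\mu=r\,dt$, and put
$$\psi=1-f_1/r,\qquad v_I=1-l_I/r_I .$$
On $I$, the function $\psi$ is monotone with values in $[0,v_I]$. We have $v_I\le2(\sqrt{r_I}-\sqrt{l_I})/\sqrt{r_I}$ and $r_I\le2l_I+2(\sqrt{r_I}-\sqrt{l_I})^2$. Hence (2) gives
$$W:=\sum_Iv_I^2\,\mu(I)=O(F\varepsilon^2),\qquad \mu([0,1))=O(F). \tag{3}$$

The envelope may exceed the false positive budget by order $F\varepsilon$. Scaling it down would then cost order $\varepsilon$ bits per key, whereas we can afford only order $\varepsilon^2$. The notches remove this first-order excess.

#### 3.3.2 Finding the Notches

We expand $\psi$ over dyadic intervals. At level $j$ we keep only a $2^{-j/2}$ fraction of the expansion and amplify it by $2^{j/2}$. This is a deterministic analogue of the multilevel estimator of [Rhee and Glynn 2015]. The selection uses the standard rounding to a vertex of a polytope, as in [Beck and Fiala 1981].

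*Expansion.* Divide each $I\in\mathcal P$ with $v_I>0$ into $2^j$ equal half-open intervals, and let $\mathcal J_j$ be the collection of all these intervals. For $J\in\mathcal J_0$ put $a_J=\inf_J\psi$. For $j\ge1$ and $J\in\mathcal J_j$ with parent $J'$, put $a_J=\inf_J\psi-\inf_{J'}\psi\ge0$.

Let $\psi_j=\sum_{J\in\mathcal J_j}a_J1_J$. The partial sums telescope, so
$$\sum_j\psi_j\le\psi\ \text{ everywhere, with equality outside a countable set.} \tag{4}$$
One child of each parent has $a_J=0$. For the other child, $a_J$ is at most the oscillation of $\psi$ on the parent. Since $\psi$ is monotone on $I$, every level satisfies $\sum_{J\subseteq I}a_J\le v_I$.

For $J\in\mathcal J_j$ inside $I$, define the notch depth $\theta_J=2^{j/2}v_I$ and the weight $x_J=a_J/\theta_J$. Then
$$\sum_{J\in\mathcal J_j,\ J\subseteq I}x_J\le2^{-j/2},\qquad \theta_J\mu(J)=2^{-j/2}v_I\mu(I),\qquad \theta_J^2\mu(J)=v_I^2\mu(I). \tag{5}$$

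*Selection.* Consider the vectors $y\in[0,1]^{\mathcal J_j}$ for which the four sums
$$\sum_Jy_J,\qquad \sum_Jy_J\theta_JG(J),\qquad \sum_Jy_J\theta_J\mu(J),\qquad \sum_Jy_J\theta_J^2\mu(J)$$
take the same values as at $y=x$. They form a nonempty polytope. Choose a vertex $y$. At most four of its coordinates lie strictly between 0 and 1, since five such coordinates would allow a perturbation in both directions that preserves the sums.

Round each $y_J$ down to a multiple $z_J$ of $1/K$, which changes at most four coordinates. Put
$$\varphi_j=\sum_{J\in\mathcal J_j}z_J\theta_J1_J,\qquad \varphi=\sum_j\varphi_j .$$
The notched function is $re^{-\varphi}$. Each of the four sums yields one of its properties.

*Description length.* By the first sum and (5), $\sum_Jz_J\le s_j:=2^{-j/2}k_0$. So $\varphi_j=0$ once $s_j<1/K$, and only $O(\log 2K)$ levels occur.

At level $j$, at most $s_j$ of the at most $2^jk_0$ coordinates equal 1. The bound $\sum_{i\le s}\binom Ni\le(eN/s)^s$, valid for real $0<s\le N$, shows that they can be specified in $s_j\log(e2^{3j/2})+1$ bits. The fractional coordinates take $O(j+\log2K)$ bits. The total over all levels is $O(k_0+\log^22K)=O(K)$. The number of regions is at most $k_0+2\sum_j(s_j+4)=O(K)$, where the sum is over the levels that occur.

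*Cost.* By the second sum and (4), $\int\varphi\,dG\le\int\psi\,dG$. Also $\psi\le-\ln(1-\psi)=\ln(r/f_1)$. Therefore
$$C_G(re^{-\varphi})\le C_G(f_1)\le C_G(f). \tag{6}$$

*False positives, first order.* By (3), $v_I\mu(I)\le\sqrt{W\mu([0,1))}=O(F\varepsilon)$. The third sum, (5) and $1/K\le\varepsilon$ give
$$\int\varphi_j\,d\mu\ge\int\psi_j\,d\mu-O(2^{-j/2}F\varepsilon^2).$$
Summing over all $j\ge0$ and using (4), we get $\int\varphi\,d\mu\ge\int\psi\,d\mu-O(F\varepsilon^2)$.

*False positives, second order.* The intervals of one level are disjoint, and $z_J^2\le y_J$. So the fourth sum and (5) give $\int\varphi_j^2\,d\mu\le2^{-j/2}W$. By Minkowski's inequality,
$$\int\varphi^2\,d\mu\le W\Big(\sum_j2^{-j/4}\Big)^2=O(F\varepsilon^2).$$

Since $\varphi\ge0$, we have $e^{-\varphi}\le1-\varphi+\varphi^2/2$. Consequently
$$\int re^{-\varphi}\,dt\le\int(1-\psi)\,d\mu+O(F\varepsilon^2)=\int f_1+O(F\varepsilon^2)\le(1+C_0\varepsilon^2)F$$
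for an absolute constant $C_0$. Thus $\tilde f=re^{-\varphi}/(1+C_0\varepsilon^2)$ is a design. By (6), its cost is at most $C_G(f)+\log(1+C_0\varepsilon^2)$. This proves Theorem 2. ∎

The levels that occur contain polynomially many intervals in $K$, and a vertex can be found by Gaussian elimination. So for a step function $f$ and $G=G_S$, the construction takes polynomially many real operations.

#### 3.3.3 From a Design to a Filter

Separate backup filters would each need a stored length. We avoid this by searching for a single seed, as in perfect hashing [Mehlhorn 1982].

*Proof of Theorem 1(a).* Take a design $f$ with $m$ monotone pieces and cost at most $\mathrm{OPT}_m(G_S)+1/n$. Apply Theorem 2 with $G=G_S$ and $\varepsilon=(mL/n)^{1/3}$, so that $K=\lceil R\rceil$ and $n\varepsilon^2=R$. Store $\tilde f$ in $O(R)$ bits. Its total cost satisfies
$$T:=n\,C_{G_S}(\tilde f)\le n\,\mathrm{OPT}_m(G_S)+O(R).$$
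The constant $F$ is a design, so $T=O(nL)$.

Let $\gamma=F/(2n+2)$, and divide the ranks into $\lceil n/\gamma\rceil$ equal slots. For each seed $i\ge1$ and each slot, the random bits supply an independent uniform value in $(0,1)$. Seed $i$ accepts $x$ if the value for the slot of $x$ is at most $\frac n{n+1}\tilde f(t(x))$.

A seed accepts all keys with probability at least $p=2^{-T}/e$; keys that share a slot only increase this probability. Store the first successful seed among the first $\lceil p^{-1}\ln(1/\gamma)\rceil$. If there is none, store a symbol meaning "accept everything".

That failure has probability at most $\gamma$. The slots containing keys have query probability at most $\gamma$. The values in all other slots are independent of the choice of seed. The false positive rate is therefore at most $2\gamma+\frac n{n+1}F=F$.

A positive integer $i$ has a prefix-free code of length $\log i+O(\log\log4i)$ [Elias 1975]. So the seed takes $T+O(\log(2nL))=T+O(R)$ bits. ∎

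## 4 Evaluation

We evaluate the construction through lower bounds. We compare it with all filters, with PLBFs that have few regions, and with PLBFs that have monotone rates.

The first two comparisons use one family of key densities. It perturbs geometric cells independently, following [Assouad 1983] and [Birgé 1987].

**Lemma 4.** *Let $q\ge L$ be an integer and $d=mq$. There are $d$ disjoint intervals, called cells, and densities $g_\sigma$ indexed by $\sigma\in\{0,1\}^d$, with the following properties.*

- *Each $g_\sigma$ is a positive step function with $m$ monotone pieces, and $g_\sigma\le1/F$.*
- *Every cell has the same probability $p\ge2/(5d)$ under every $g_\sigma$.*
- *On the two halves of cell $i$, $g_\sigma$ equals $1+\sigma_i\delta$ and $1-\sigma_i\delta$ times its mean on the cell, where $\delta\ge mL/(3d)$.*

*Proof.* Let $\beta=2^{L/q}$. We first define a nonincreasing function on $[0,1)$. On $[0,F)$ it equals $1/F$. The cells are $[\beta^{-i},\beta^{-i+1})$ for $1\le i\le q$. If the bit of a cell is 1, the function equals $\beta^i$ on its left half and $\beta^{i-1}$ on its right half. If the bit is 0, it equals the average of these two values throughout the cell.

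In both cases the cell has mass $\sinh(\ln\beta)\ge\ln\beta$. The cells thus have total mass at least $\ln2$, while $[0,F)$ has mass 1. After normalization the function is at most $1/F$, and the cells carry probability at least $\ln2/(1+\ln2)>2/5$.

Place $m$ copies side by side, each compressed horizontally by the factor $m$ and each with its own bits. Finally,
$$\delta=\frac{\beta-1}{\beta+1}=\tanh\Big(\frac Lq\cdot\frac{\ln2}2\Big)\ge\frac L{3q},$$
by concavity and $\tanh(\frac{\ln2}2)=\frac13$. ∎

Reflecting $[0,1)$ makes the pieces increasing. For $m=1$ the hard instances therefore satisfy the monotonicity assumption of [Vaidya et al. 2020].

### 4.1 Overall Performance

*Proof of Theorem 1(b).* Use Lemma 4 with $q=\lceil R/m\rceil$. Since $R/m\ge L\ge1$, we have $R\le d\le2R$. Hence
$$np\delta^2\ge\frac{2R^3}{45d^3}\ge\frac1{180}.$$

Choose $\sigma$ uniformly. Then draw $X=(X_1,\dots,X_n)$ independently from $g_\sigma(t(x))\,d\mathcal D(x)$. The keys are distinct almost surely. Let $\Gamma$ be the density of $X$ with respect to $\mathcal D^n$, averaged over $\sigma$.

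Fix the random bits. A string $\mathbf w$ with accepted set $A_{\mathbf w}$ can be produced only if $X\in A_{\mathbf w}^n$. In particular, strings with $\mathcal D(A_{\mathbf w})=0$ have probability zero. Summing over the other strings and using Kraft's inequality,
$$\mathbb E\,\frac{2^{-|\mathbf w|}}{\Gamma(X)\,\mathcal D(A_{\mathbf w})^n}\le\sum_{\mathbf w}2^{-|\mathbf w|}\le1 .$$
Now average over the random bits and apply Jensen's inequality twice:
$$\mathbb E|\mathbf w|\ge-n\,\mathbb E\log\mathcal D(A)-\mathbb E\log\Gamma(X)\ge nL-\mathbb E\log\Gamma(X).$$
By the definition of mutual information, $\mathbb E\log\Gamma(X)=n\,\mathbb E_\sigma D_{KL}(g_\sigma,h)-I(\sigma;X)$. Therefore
$$\mathbb E|\mathbf w|\ge n\,\mathbb E_\sigma\big(L-D_{KL}(g_\sigma,h)\big)+I(\sigma;X). \tag{7}$$

It remains to bound $I(\sigma;X)$. Let $Y_i$ record, for each key, whether it lies in the left half of cell $i$, in the right half, or outside the cell. The bits $\sigma_i$ are independent, so $I(\sigma;X)\ge\sum_iI(\sigma_i;Y_i)$.

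The two laws of $Y_i$, given $\sigma_i=0$ and given $\sigma_i=1$, have Hellinger affinity
$$\Big(1-p+p\,\frac{\sqrt{1+\delta}+\sqrt{1-\delta}}2\Big)^n\le\Big(1-\frac{p\delta^2}8\Big)^n\le e^{-1/1440}.$$
Their total variation distance is thus at least $\tau=1-e^{-1/1440}$. Pinsker's inequality gives $I(\sigma_i;Y_i)\ge\tau^2/2$. Hence $I(\sigma;X)=\Omega(R)$, and by (7) some $g_\sigma$ satisfies the claim. ∎

### 4.2 Performance and the Number of Regions

We next return to the objective (1), in which thresholds are free, and quantify the benefit of more regions.

**Theorem 5.** *There is an absolute constant $C_1\ge1$ such that, for $k\ge C_1mL$,*
$$\sup_G\Big(\inf_{f\text{ with at most }k\text{ regions}}C_G(f)-\mathrm{OPT}_m(G)\Big)=\Theta\big((mL/k)^2\big).$$

*Proof.* The upper bound is Theorem 2 with $\varepsilon=C_1mL/k$.

For the lower bound, let $g$ be a density and $\pi\ge0$ an integrable function. The inequality $\ln(g/\pi)\ge2(1-\sqrt{\pi/g})$ gives
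$$\int g\ln\frac g\pi\ge\int(\sqrt g-\sqrt\pi)^2+1-\int\pi. \tag{8}$$
Take $g$ from Lemma 4 with all bits equal to 1 and $q=\lceil2k/m\rceil$, so that $2k\le d\le3k$. Let $f$ be a design with at most $k$ regions, and put $\pi=f/F$, so that $\int\pi\le1$.

The function $\pi$ is constant on the interiors of at least $d/2$ cells. Each of these contributes at least $\frac p4(\sqrt{1+\delta}-\sqrt{1-\delta})^2\ge p\delta^2/4$ to the squared term in (8). Hence
$$C_G(f)-C_G(Fg)\ge\frac{dp\delta^2}8\ge\frac1{1620}\Big(\frac{mL}k\Big)^2 .$$
Since $\mathrm{OPT}_m(G)\le C_G(Fg)$, the theorem follows. ∎

So the worst-case loss in (1) falls to order $R$ only when $k=\Omega(R)$. This is the order of the number of regions our filter uses.

### 4.3 Performance with Monotone Rates

Notches make the rates non-monotone even when the competitor is monotone. One might hope to avoid them by choosing $k$ well and encoding the parameters carefully. This does not reach the optimal overhead.

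Define a *monotone scheme* to be any prefix-free code for a collection of nondecreasing designs. On $S$ it picks a design $f$ and is charged the length of its codeword plus $n\,C_{G_S}(f)$. Its *overhead* is this charge minus the infimum of $n\,C_{G_S}$ over all nondecreasing designs.

**Theorem 6.** *For fixed $F$, the smallest worst-case overhead of a monotone scheme is $\Theta(n^{1/3}\log^{2/3}n)$.*

The proof is in Appendix B. Under the same accounting, Theorem 2 gives overhead $O(n^{1/3})$.

## 5 Conclusion

When thresholds and rates are paid for, the optimal worst-case overhead over the PLBF objective is $\Theta(n^{1/3}(m\log(1/F))^{2/3})$ bits. A partitioned filter with notches attains it, and no other architecture improves its order. We have not determined the constant factor. It also remains open whether the backup filter can be built in polynomial time within this overhead.

## References

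- J. Acharya, A. Jafarpour, A. Orlitsky, A. T. Suresh. Efficient compression of monotone and $m$-modal distributions. ISIT, 2014.
- P. Assouad. Deux remarques sur l'estimation. C. R. Acad. Sci. Paris, 1983.
- J. Beck, T. Fiala. "Integer-making" theorems. Discrete Applied Mathematics, 1981.
- I. O. Bercea, J. B. T. Houen, R. Pagh. Daisy Bloom filters. SWAT, 2024. arXiv:2205.14894.
- L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. Annals of Statistics, 1987.
- M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.
- B. Bloom. Space/time trade-offs in hash coding with allowable errors. CACM, 1970.
- L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC, 1978.
- Z. Dai, A. Shrivastava. Adaptive learned Bloom filter (Ada-BF). NeurIPS, 2020.
- L. Davisson. Universal noiseless coding. IEEE Trans. Inf. Theory, 1973.
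- P. Elias. Universal codeword sets and representations of the integers. IEEE Trans. Inf. Theory, 1975.
- A. Guo, J. Li. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.
- T. Kraska, A. Beutel, E. Chi, J. Dean, N. Polyzotis. The case for learned index structures. SIGMOD, 2018.
- K. Mehlhorn. On the program size of perfect and universal hash functions. FOCS, 1982.
- M. Mitzenmacher. A model for learned Bloom filters and optimizing by sandwiching. NeurIPS, 2018.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- A. Sato, Y. Matsui. Fast partitioned learned Bloom filter. NeurIPS, 2023.
- A. Sato, Y. Matsui. Fast construction of partitioned learned Bloom filter with theoretical guarantees. arXiv:2410.13278, 2024.
- G. I. Shamir. Universal source coding for monotonic and fast decaying monotonic distributions. arXiv:0704.0838, 2007.
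- K. Vaidya, E. Knorr, T. Kraska, M. Mitzenmacher. Partitioned learned Bloom filters. arXiv:2006.03176, 2020.

## A Constructing the Envelope

We prove Lemma 3 in three steps. The second uses geometric blocks as in [Birgé 1987]. The third is the adaptive subdivision of [Birman and Solomjak 1967], which underlies the classical entropy bound for monotone functions.

*Runs.* Divide $[0,1)$ into $M=\lceil m/(F\varepsilon^2)\rceil$ equal half-open segments. Mark the at most $m-1$ segments that contain a boundary between monotone pieces of $f$. Let $f_1=1$ on the marked segments and $f_1=f$ elsewhere. Then $\int f_1\le(1+\varepsilon^2)F\le2F$.

A *run* is either a marked segment or a maximal sequence of unmarked segments. There are at most $2m$ runs, and $f_1$ is monotone on each. The marks and the directions of monotonicity take $O(m\log(eM/m))=O(m(L+\log(1/\varepsilon)))=O(K)$ bits.

*Blocks.* Cut each run into half-open blocks, at distances $2^iF/m$ for $i\ge0$ from the end where $f_1$ is largest. A run of length $\ell$ has at most $2+\log(1+m\ell/F)\le2+L+2m\ell$ blocks. So there are at most $8mL$ blocks in all.

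The first block of a run has length at most $F/m$. Any later block $B$ is at most twice as long as its predecessor, and on that predecessor $f_1\ge\sup_Bf_1$. Hence
$$\sum_B|B|\sup_Bf_1\le2F+2\int f_1\le6F .$$
Put
$$n_B=1+\Big\lfloor\frac{mL\,|B|\sup_Bf_1}F\Big\rfloor,\qquad b_B=\sqrt{\frac{n_BF}{mL\,|B|}} .$$
Then $\sum_Bn_B\le14mL$, so the integers $n_B$ can be stored in unary. Also $\sqrt{f_1}\le b_B$ on $B$, and
$$\sum_Bb_B^2|B|\le14F. \tag{9}$$

*Subdividing a block.* On $B$, the function $\rho=\sqrt{f_1}/b_B$ is monotone with values in $[0,1]$. For a dyadic subinterval $J$ of $B$ at depth $j$, let
$$\eta_j=\varepsilon^{3/2}2^{j/2},\qquad \omega_J=\Big(\sup_J\rho-\inf_J\rho\Big)\Big/\eta_j .$$
Starting from $B$, bisect an interval whenever $\omega_J>1$.

The oscillations of $\rho$ at one depth sum to at most 1. So for $\lambda\ge1$, the number of dyadic intervals with $\omega_J>\lambda$ is at most
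$$\sum_{j\ge0}\min\Big\{2^j,\frac1{\lambda\eta_j}\Big\}=O\big(\lambda^{-2/3}/\varepsilon\big).$$
Taking $\lambda=1$ shows that the tree has $O(1/\varepsilon)$ nodes, so its shape takes $O(1/\varepsilon)$ bits. Summing over $\lambda=1,2,4,\dots$ shows that $\sum\log\omega_J=O(1/\varepsilon)$, where the sum is over the internal nodes.

At every node store $q_J=\lfloor\inf_J\rho/\eta_j\rfloor$. The root takes $O(1+\log(1/\varepsilon))$ bits. The value at a child of $J$ differs from $\lfloor q_J/\sqrt2\rfloor$ by at most $\omega_J+2$, so it takes $O(1+\log\omega_J)$ bits. The whole block therefore takes $O(1/\varepsilon)$ bits.

The leaves of all the trees form $\mathcal P$. On a leaf $I$ at depth $j$ we have $q_I\eta_j\le\rho\le(q_I+2)\eta_j$. Set
$$\sqrt{l_I}=b_Bq_I\eta_j,\qquad \sqrt{r_I}=\min\{1,\ b_B(q_I+2)\eta_j\}.$$
This leaf contributes at most $4b_B^2\eta_j^22^{-j}|B|=4\varepsilon^3b_B^2|B|$ to the sum in (2). Each block has $O(1/\varepsilon)$ leaves, so (9) gives (2). With at most $8mL$ blocks, the numbers of leaves and of bits are both $O(K)$. ∎

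## B The Overhead of Monotone Rates

We prove Theorem 6. Constants here may depend on $F$, and $n$ is large. Let $K$ be a multiple of 512 of order $(n/\log n)^{1/3}$. Then both $K\log K$ and $n/K^2$ have order $n^{1/3}\log^{2/3}n$.

### B.1 Upper Bound

Let $f$ be a nondecreasing design. Replace it by its supremum on each of $K^2$ equal segments. This adds at most $K^{-2}$ to its integral and does not raise its cost.

For $1\le i\le K$, consider the interval on which $\max\{1,\lceil K\sqrt f\rceil\}=i$. There put $r=(i/K)^2$, $l=((i-1)/K)^2$ and $v=1-l/r$. Note that $vr\le2/K$ and $v^2r\le4/K^2$.

On this interval, $1-f/r$ is a convex combination of functions $v1_J$, where $J$ is a possibly empty prefix made of segments. By Carathéodory's theorem, a convex combination of three of them has the same integral under $G_S$ and under Lebesgue measure. Round the three weights down to multiples of $1/K$, and call the resulting function $\varphi$.

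On the interval, $re^{-\varphi}$ is nondecreasing with values in $[l,r]$. It is therefore nondecreasing on all of $[0,1)$. As in (6), it costs no more than $f$. By $e^{-\varphi}\le1-\varphi+\varphi^2/2$, its integral is at most $F+9/K^2$. Rescaling gives a nondecreasing design that takes $O(K\log K)$ bits and loses $O(K^{-2})$ bits per key.

### B.2 Lower Bound

*The instance.* Let $g(t)=\frac12+t$, with distribution function $G$. Call the points $G^{-1}(j/n)$, for $0\le j<n$, *grid points*. Consecutive grid points are $\Theta(1/n)$ apart.

Set $u_0=0$ and $u_K=1$. For $1\le i<K$, independently choose $u_i$ uniformly among the grid points in $[i/K,(i+1)/K)$. For $0\le i<K$, place $n(G(u_{i+1})-G(u_i))$ keys at rank $u_i$.

We will exclude only finitely many designs, each by a strict inequality. We may therefore move the keys to distinct ranks slightly to the right of the $u_i$, and replace each design by its right-continuous version.

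Let $\bar g$ be the average of $g$ on each $[u_i,u_{i+1})$. Then $F\bar g$ is a nondecreasing design, and $|\bar g-g|\le1/K$. Call a nondecreasing design $f$ *good* if its cost exceeds that of $F\bar g$ by at most $K^{-2}$ nats.

Put $\pi=f/F$, and let $\pi^-$ equal $\pi(u_i)$ on $[u_i,u_{i+1})$. The excess cost is $\int\bar g\ln(\bar g/\pi^-)$. Since $\pi^-\le\pi$ and $\int\pi\le1$, inequality (8) shows that a good design satisfies
$$\int(\sqrt{\bar g}-\sqrt{\pi^-})^2\le K^{-2},\qquad \int(\pi-\pi^-)\le K^{-2}. \tag{10}$$

*A good design has many jumps.* The first inequality in (10) gives $\|\sqrt{\pi^-}-\sqrt g\|_2\le2/K$. By Cauchy–Schwarz, $\|\pi^--g\|_1\le4/K$.

Divide $[0,1)$ into $K/128$ windows of length $a=128/K$. Suppose all jumps of $\pi^-$ in a window are smaller than $1/(2K)$. Then $\pi^-$ varies by at most $a/2$ there, while $g$ has slope 1. The window then contributes at least $a^2/16$ to $\|\pi^--g\|_1$. There are at most $K/256$ such windows. So at least $K/256$ indices $i$ satisfy
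$$\pi(u_i)-\pi(u_{i-1})\ge\frac1{2K}. \tag{11}$$

*Many of the jumps are sharp.* Let $\Delta=2048/K^2$, which is below $1/K$ for large $n$. Call a point $u\ge\Delta$ *steep* if $\pi(u)-\pi(u-\Delta)\ge1/(4K)$.

Suppose $i$ satisfies (11) and $u_i$ is not steep. Then $u_i-\Delta>u_{i-1}$, and $\pi-\pi^->1/(4K)$ on $[u_i-\Delta,u_i)$. By the second inequality in (10), this happens for at most $4/(\Delta K)=K/512$ indices. So if $f$ is good, at least $s=K/512$ of the $u_i$ are steep.

*A fixed design is rarely good.* Steepness depends only on $f$. Each point lies in $O(n\Delta)$ of the intervals $(u-\Delta,u]$ with $u$ a grid point, and $\pi$ increases by at most $1/F$ in total. The increments $\pi(u)-\pi(u-\Delta)$ over the grid points thus sum to $O(n\Delta)$. So there are $O(nK\Delta)=O(n/K)$ steep grid points.

Each $u_i$ is chosen from its own set of $\Omega(n/K)$ grid points. Hence $\kappa=\sum_i\Pr[u_i\text{ is steep}]=O(1)$. By independence,
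$$\Pr[f\text{ is good}]\le\kappa^s/s!=2^{-\Omega(K\log K)} .$$

For a small constant $c_0>0$, a union bound now gives an instance on which no design with a codeword of length at most $c_0K\log K$ is good. On that instance the overhead is at least $\min\{c_0K\log K,\ n/K^2\}$. ∎

## C Additional Considerations

### C.1 Finite Universes

Let the universe be finite, with $0<\mathcal D(x)\le\alpha$ for all $x$, and count false positives only outside $S$. Lay the elements out in score order as adjacent intervals of lengths $\mathcal D(x)$. Designs on the universe are then the designs that are constant on these intervals.

Theorem 1(a) holds for every $\alpha$. Hash each element to an independent uniform point of its interval, and store the points of the keys. The point of a non-key is independent of the accepted set, so the false positive rate is at most $F$.

Conversely, a filter for sets of at most $n$ elements gives a filter on $[0,1)$ with false positive rate at most $F+n\alpha$. This lowers the right side of (7) by at most $n\log(1+n\alpha/F)$. Replacing $Fg_\sigma$ by its maximum on each element's interval preserves $m$ monotone pieces and adds at most $2m\alpha$ to its integral. Rescaling then costs at most $n\log(1+2m\alpha/F)$ bits. Both losses are $O(1)$ when $\alpha\le F/n^2$, so in that case the overhead remains at least $\Omega(R)-O(1)$.

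### C.2 Other Backup Filters

Theorem 2 does not depend on the type of backup filter. In the accounting of (1), with any constant $c$, the notched design and its description together take $cn\,\mathrm{OPT}_m(G_S)+O(R)$ bits.
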